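\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}

\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\clip}{clip}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Finite-Sum Optimization: Adaptivity to the Smoothness Spectrum\\ and Certified Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
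\maketitle

\begin{abstract}
Variance-reduced methods can minimize an average of $n$ convex $L$-smooth functions over a set of diameter $D$ without knowing $L$. The AdaLVR algorithm of Batardi\`ere and Kwon does so with a gradient complexity proportional to $1/\eps$, and the best known adaptive bound is $O(n\log\log n+\sqrt{nLD^2/\eps})$. These guarantees charge every direction with the largest curvature. We present SpecVR, which adapts to the whole spectrum of the curvature. If the functions are smooth with respect to an unknown matrix with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$, it returns a certified $\eps$-solution after
\[
O\Big(n\log\log n+\inf_{\mu>0}\Big\{n\sum_j\log^+(\lambda_j/\mu)+\sqrt{n\mu D^2/\eps}\Big\}\Big)
\]
first-order oracle calls in expectation. The choice $\mu=L$ recovers the best known bound. When $\lambda_j\leq Lj^{-\alpha}$, the exponent of $1/\eps$ drops from $1/2$ to $1/(2+\alpha)$. The functions need not be quadratic or twice differentiable. We also prove a lower bound for randomized algorithms. Apart from the term $n\log\log n$, it matches the upper bound within a constant factor for polynomially decaying spectra, and within a logarithmic factor for every spectrum.
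\end{abstract}

\section{Introduction}

This paper is about minimizing an average
\[
f(x)=\frac1n\sum_{i=1}^nf_i(x)
\]
of convex $L$-smooth functions $f_i:\mR^d\to\mR$ over a convex set of diameter $D$. Least-squares and logistic regression are the standard examples, with one function per data point. The cost of a method is its gradient complexity, that is, the number of times it evaluates a single $f_i$ and its gradient before reaching accuracy $\eps$.

Gradient descent spends $n$ evaluations on each step. Stochastic gradient descent spends one, but is slowed down by noise. Variance-reduced methods such as SAG~\cite{sag}, SVRG~\cite{svrg}, SAGA~\cite{saga} and L-SVRG~\cite{lsvrg} correct the noise with stored gradients. Their accelerated versions~\cite{katyusha,varag,vrada} reach the complexity
\begin{equation}\label{eq:sota}
O\big(n\log\log n+\sqrt{nLD^2/\eps}\big),
\end{equation}
whose second term cannot be improved in the worst case over $L$-smooth functions~\cite{ws}.

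These algorithms are tuned with $L$, which is seldom available. AdaGrad step-sizes~\cite{ms,adagrad} remove this requirement. Dubois-Taine et al.~\cite{adasvrg} combined them with SVRG. Batardi\`ere and Kwon~\cite{bk} combined them with SAGA and L-SVRG. Their main theorem gives the resulting AdaLVR algorithm the complexity
\begin{equation}\label{eq:bk}
O\big(n+(LD^2+D\sqrt{nL\Delta})/\eps\big),
\end{equation}
where $\Delta\leq LD^2/2$ is the initial suboptimality, provided the feasible set contains an unconstrained minimizer. The accelerated methods AdaVRAE~\cite{adavrae} and UniFastSvrg~\cite{rjs} attain~\eqref{eq:sota} without knowing $L$.

A single coefficient $L$ is however a crude description of smoothness, since curvature is often large in a few directions and small in the others. Such ill-conditioning motivates the diagonal variant of AdaLVR. The guarantee in~\cite{bk} does not show a benefit, though: for that variant it is~\eqref{eq:bk} with $dL$ in place of $L$. We ask what can be gained from the spectrum of the curvature, when neither the spectrum nor the corresponding directions are known.

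\paragraph{Contributions}
To every smooth convex finite sum we attach a nonincreasing sequence of coefficients $L\geq L_1\geq L_2\geq\cdots$ (Definition~\ref{def:LT}). Roughly speaking, $L_T$ is the curvature that remains after the $T$ worst directions have been set aside. We construct an algorithm, SpecVR, that is given the target accuracy and no information on smoothness. Theorem~\ref{thm:main} shows that it finds and certifies an $\eps$-solution with $O(nT)$ expected oracle calls, for every $T\geq1$ such that
\[
\frac{L_TD^2}{n^{1-2^{-T}}\,T^2}\leq\eps .
\]
The assumptions are weaker than in~\cite{bk}: the constraint may be active and a nonsmooth regularizer is allowed. Up to a numerical factor, the complexity is never larger than~\eqref{eq:sota}, or than~\eqref{eq:bk} with the worst-case value of $\Delta$.

It is polynomially smaller as soon as the spectrum decays polynomially. Suppose that the $f_i$ are smooth with respect to a matrix $H$ with eigenvalues $L\geq\lambda_1\geq\lambda_2\geq\cdots$. Omitting the term $n\log\log n$, Corollary~\ref{cor:spectrum} replaces $\sqrt{nLD^2/\eps}$ by the following quantities.
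\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Spectrum of $H$ (unknown to the algorithm) & Gradient complexity\\
\hline
at most $k$ eigenvalues above $\mu\leq L$ & $nk\log(L/\mu)+\sqrt{n\mu D^2/\eps}$\\
$\Tr H\leq\tau$ & $n^{2/3}(\tau D^2/\eps)^{1/3}$\\
$\lambda_j\leq Lj^{-\alpha}$ & $(1+\alpha)\,n^{\frac{1+\alpha}{2+\alpha}}(LD^2/\eps)^{\frac1{2+\alpha}}$\\
\hline
\end{tabular}
\end{center}
Theorem~\ref{thm:lower} is a lower bound for every spectrum. It shows in particular that the exponents in the last two rows are optimal. For general smooth convex functions, we are not aware of such upper bounds even when $n=1$.

These are results on oracle complexity. SpecVR uses function values, is not loopless, and does much more arithmetic than AdaLVR (see Remark~\ref{rem:cost}).

\paragraph{Related work}
The closest guarantees are those of~\cite{bk,adavrae,rjs}, discussed above. AdaGrad with diagonal or matrix scalings has been analyzed under anisotropic smoothness, without variance reduction, in~\cite{env,lpz,kovalev}. These works replace $LD^2$ by a quantity such as $\Tr H$ times a squared $\ell_\infty$ diameter. This helps on boxes, but leaves the exponent of $1/\eps$ unchanged. Non-uniform sampling~\cite{wz} exploits differences between components rather than between directions.

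Bounds that depend on the spectrum are classical for quadratic objectives, through the conjugate gradient method~\cite{al}. Gonen et al.~\cite{gos} obtain such bounds for ridge regression by preconditioning SVRG with a sketch of the data. Liu et al.~\cite{agmas} exploit eigenvalue decay for quadratics and for functions with a Lipschitz Hessian. In our setting the Hessian may not exist, and a direction of high curvature may stay invisible until late in the run.

Our construction borrows several ideas. The inner epoch is accelerated SVRG in the form used in~\cite{vrada,rjs}, and the square-root schedule behind the term $\log\log n$ is due to~\cite{vrada}. Restricting the inner problem to a ball follows~\cite{ball}. The determinant argument for the metric is the one of the second-order perceptron~\cite{sop}. The outer loop is a center of gravity method~\cite{levin,newman} for a log-concave measure, as in the analysis of the Bayes point~\cite{gnt}. Cuts and acceleration were combined in other ways in~\cite{lanbundle,politician,yeti}. The lower bound uses the hidden random directions of~\cite{ws}, and a chain whose links are spread over the components, as in~\cite{hxz} and, with random placement, in~\cite{yeti}. What we add are the coefficients $L_T$, a way to extract a true lower bound from an SVRG epoch in an unverified metric, and a weight function under which descent steps and cuts decrease the same potential.

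\section{Setting}

We write $\|\cdot\|$ for the Euclidean norm, and $\|x\|_M=\ps x{Mx}^{1/2}$ for a positive semidefinite matrix $M$. The logarithm $\log$ is in base $2$, $\ln$ is the natural logarithm, and $\log^+t=\log\max\{t,1\}$. In complexity bounds, $\log\log n$ stands for $\log\log(4n)$. The problem is
\[
F^\star=\min_{x\in X}F(x),\qquad F=f+\psi,\qquad f=\frac1n\sum_{i=1}^nf_i,
\]
where $X\subset\mR^d$ is compact and convex with diameter $D>0$, and $\psi:X\to\mR$ is convex and continuous. Both $X$ and $\psi$ are known. The problem studied in~\cite{bk} has $\psi=0$. An \emph{oracle call} at $(i,x)$, with $x\in X$, returns $f_i(x)$ and $\nabla f_i(x)$.

\begin{Assumption}[Convexity and smoothness]\label{ass}
Each $f_i:\mR^d\to\mR$ is convex and has an $L$-Lipschitz gradient, for some unknown $L>0$.
\end{Assumption}

Let $B_i(y,x)=f_i(y)-f_i(x)-\ps{\nabla f_i(x)}{y-x}\geq0$ be the Bregman divergence of $f_i$. For $H\succeq0$, the functions are called \emph{$H$-smooth} if $B_i(y,x)\leq\frac12\|y-x\|_H^2$ for all $i$ and all $x,y\in\mR^d$. Under Assumption~\ref{ass} this holds with $H=LI$, and possibly with much smaller matrices.

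\begin{Definition}[Smoothness of order $T$]\label{def:LT}
The \emph{curvature vectors} of the problem are
\[
v_i(y,x)=\frac{\nabla f_i(y)-\nabla f_i(x)}{\sqrt{2B_i(y,x)}},\qquad 1\leq i\leq n,\quad x,y\in X,
\]
with $v_i(y,x)=0$ if $B_i(y,x)=0$. Let $\Gamma_k$ be the supremum of the Gram determinants of $k$ curvature vectors. For an integer $T\geq1$, we set
\[
L_T=\max_{1\leq k\leq d}\big(2^{-T}\Gamma_k\big)^{1/k}.
\]
\end{Definition}

This expression is modeled on the formula for the entropy numbers of an ellipsoid~\cite{gks}. It is controlled by the spectrum as follows.

\begin{Lemma}\label{lem:LT}
Let the functions be convex and $H$-smooth, and let $\lambda_1\geq\dots\geq\lambda_d$ be the eigenvalues of $H$. Then $B_i(y,x)=0$ implies $\nabla f_i(y)=\nabla f_i(x)$, and $\Gamma_k\leq\lambda_1\cdots\lambda_k$ for $k\leq d$. Consequently $L_T\leq2^{-T/d}\lambda_1$, and for every $\mu>0$,
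\[
T\geq\sum_j\log^+(\lambda_j/\mu)\quad\Longrightarrow\quad L_T\leq\mu .
\]
\end{Lemma}

For example, let $f_i(x)=\phi_i(\ps{a_i}x)$ with $\phi_i$ convex and $1$-smooth. These functions are $H$-smooth when $a_ia_i^\top\preceq H$ for all $i$. Suppose that in some unknown orthonormal basis the data satisfy $|a_{ij}|\leq j^{-s}$, with $s>1/2$. For any $0<\alpha<2s-1$, one can then take $\lambda_j=cj^{-\alpha}$, where $c=\sum_{j\geq1}j^{\alpha-2s}$ depends neither on $n$ nor on $d$.

\section{Variance reduction with spectral adaptivity}

SpecVR proceeds in rounds that cost $O(n)$ calls on average. A round either discovers a direction of large curvature, or makes progress on the optimization. We describe the three ingredients and then combine them. Proofs are in Appendix~\ref{app:proofs}.

\paragraph{Learning the metric}
The algorithm measures distances with a matrix $M$, initially equal to $\mu I$. A curvature vector $v$ is a \emph{violation} if $\|v\|_{M^{-1}}^2>3$. When one is found, the metric is updated by
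\begin{equation}\label{eq:update}
M\leftarrow M+\frac{3\,vv^\top}{\|v\|_{M^{-1}}^2}.
\end{equation}

\begin{Lemma}\label{lem:metric}
After $K$ updates, $\det(M/\mu)=4^K$. If $\mu\geq L_T$, then $K\leq T$.
\end{Lemma}

\paragraph{A certified epoch}
Algorithm~\ref{alg:epoch} runs $n$ steps of accelerated SVRG, with anchor $x$, inside a ball. The functions may fail to be $M$-smooth, so large corrections are discarded. A second, independent sample then builds a function $m$ that lies below $F$ surely, and not only in expectation. Throughout, $\kappa=77\cdot432=33264$.

\begin{algorithm}[ht]
\caption{Epoch$(x,z,M,r,\beta)$}\label{alg:epoch}
\textbf{Input:} $x\in X$, $z\in\mR^d$, $M\succ0$ and $r,\beta>0$, such that $Y=\{w\in X:\|w-z\|_M\leq r\}$ is nonempty.

Let $\sigma=432\beta r$. Let $\clip(c)=c$ if $\|c\|_{M^{-1}}\leq\sigma$, and $\clip(c)=0$ otherwise.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
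\item Set $z_0=z$ and $c_0=0$. For $k=1,\dots,n$, draw $i(k)$ uniformly in $\{1,\dots,n\}$ and set
\begin{align*}
z_k&=\argmin_{w\in Y}\Big\{\ps{\nabla f(x)+c_{k-1}}w+\psi(w)+\frac\sigma{2r}\|w-z_{k-1}\|_M^2\Big\},\\
y_k&=\frac{x+\beta z_k}{1+\beta},\qquad c_k=\clip\big(\nabla f_{i(k)}(y_k)-\nabla f_{i(k)}(x)\big).
\end{align*}
\item Set $x'=\frac1n\sum_ky_k$. For each $i$, draw $k(i)$ uniformly in $\{1,\dots,n\}$, and set
\[
m(w)=\psi(w)+\frac1n\sum_{i=1}^n\Big(f_i(y_{k(i)})+\ps{\nabla f_i(y_{k(i)})}{w-y_{k(i)}}\Big).
\]
\item If one of the $2n$ vectors $v_i(x,y_{k(i)})$, $v_i(y_{k(i)},x')$ is a violation, \textbf{return} it.
\item If inequality~\eqref{eq:cert} holds, \textbf{return} $(x',m)$. Otherwise go back to step 1.
\end{enumerate}
All draws are independent.
\end{algorithm}

\begin{Lemma}\label{lem:epoch}
Under Assumption~\ref{ass} and for any input, Algorithm~\ref{alg:epoch} makes at most $8n$ oracle calls in expectation. It returns either a violation, or a point $x'\in X$ and a convex function $m\leq F$ on $X$ such that
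\begin{equation}\label{eq:cert}
(1+\beta)F(x')-F(x)-\beta\min_Ym\leq\frac{\kappa\beta^2r^2}n .
\end{equation}
\end{Lemma}

\paragraph{Cuts and a Gaussian center of gravity}
Using $M$ as a preconditioner would not suffice, because the diameter of $X$ in the norm $\|\cdot\|_M$ still depends on the largest curvature. We therefore choose the center $z$ by a cutting-plane rule, whose cost depends on $M$ only through $\log\det(M/\mu)$. A \emph{cut} is an affine function $\ell$ on $\mR^d$ with $\ell\leq F$ on $X$. Cuts are obtained, without oracle calls, from the next lemma.

\begin{Lemma}\label{lem:cut}
Let $E=\{w\in\mR^d:\|w-z\|_M\leq r/2\}$, let $x\in X$, and let $\ell_0\leq F^\star$ be a constant.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $E\cap X=\emptyset$, there is an affine function $\ell$ with $\ell\leq\ell_0$ on $X$ and $\min_E\ell\geq F(x)$.
\item If $E\cap X\neq\emptyset$, and $Y,m$ are as in Algorithm~\ref{alg:epoch}, there is an affine function $\ell$ with $\ell\leq m$ on $X$ and $\min_E\ell\geq\min_Ym$.
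\end{enumerate}
\end{Lemma}

The cuts bound the improvement over $F(x)$ that each point $w$ can still offer. We weight a Gaussian measure according to this bound, through the function
\[
\omega(u)=e^{-16/u}\ln(3+u)\quad(u>0),\qquad\omega(u)=0\quad(u\leq0).
\]
Inequality~\eqref{eq:cert} says that either $F(x)$ decreases, or the new cut is high at $z$. The function $\omega$ is chosen so that both events remove a constant fraction of the total weight. Its first factor produces the accelerated rate and its second factor produces the fast initial phase.

\paragraph{Combining the three ingredients}
SpecVR (Spectral Variance Reduction) is Algorithm~\ref{alg:main}. Each stage guesses a number of passes $T$, and the guess is doubled until the cuts certify the accuracy.

\begin{algorithm}[ht]
\caption{SpecVR}\label{alg:main}
\textbf{Input:} $x_0\in X$ and $\eps>0$.

Let $x_1$ minimize $f(x_0)+\ps{\nabla f(x_0)}{w-x_0}+\psi(w)$ over $w\in X$, and let $\ell_0$ be the minimum value.

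\textbf{For} $T=1,2,4,\dots$, run the following \emph{stage}. Set
\[
\nu=\frac{\eps T}{16\,n^{2^{-T}}},\qquad r=\sqrt{\frac{n\nu}\kappa},\qquad\mu=\frac{r^2T}{36D^2},\qquad\gamma=\mathcal N\Big(x_0,\frac{D^2}TI\Big).
\]
Initialize $x=x_1$, $M=\mu I$ and $\mathcal C=\{(\ell_0,0)\}$. Perform $170T$ \emph{rounds}, each as follows.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item If $F(x)-\min_{w\in X}\max_{(\ell,s)\in\mathcal C}\ell(w)\leq\eps$, \textbf{return} $x$.
\item Define
\[
G(w)=\min_{(\ell,s)\in\mathcal C}\frac{F(x)-\ell(w)+s}\nu,\qquad Z=\int\omega(G)\,d\gamma,\qquad d\pi=\frac{\omega(G)}Z\,d\gamma .
\]
Let $z$ be the mean of $\pi$. Take $q$ with $\pi(G<q)\leq\frac16\leq\pi(G\leq q)$, and set $\beta=\min\{q/4,\sqrt q\}$. Let $E=\{w:\|w-z\|_M\leq r/2\}$.
\item If $E\cap X=\emptyset$, take $\ell$ from Lemma~\ref{lem:cut}(i). Otherwise, run Epoch$(x,z,M,r,\beta)$.
\begin{itemize}[itemsep=0pt]
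\item If it returns a violation, apply~\eqref{eq:update} and end the round.
\item If it returns $(x',m)$, take $\ell$ from Lemma~\ref{lem:cut}(ii), and replace $x$ by $x'$ if $F(x')<F(x)$.
\end{itemize}
\item Add the pair $\big(\ell,\frac r2\|\nabla\ell\|_{M^{-1}}\big)$ to $\mathcal C$.
\end{enumerate}
\end{algorithm}

Step 2 is well defined. Proposition~\ref{prop:lower} shows that $Z>0$ whenever the test of step 1 fails, and $q>0$ because $\pi(G\leq0)=0$.

\begin{Theorem}\label{thm:main}
Let $\eps>0$ and $x_0\in X$, and let $T_\eps$ be the smallest integer $T\geq1$ such that
\[
\frac{L_TD^2}{n^{1-2^{-T}}\,T^2}\leq\eps .
\]
Under Assumption~\ref{ass}, Algorithm~\ref{alg:main} stops almost surely, and its output $\hat x\in X$ always satisfies $F(\hat x)-F^\star\leq\eps$. The expected number of oracle calls is at most $C\,nT_\eps$, where $C$ is a numerical constant.
\end{Theorem}

Since $L_T\leq L$ and $n^{1-2^{-T}}\geq\sqrt n$, we have $nT_\eps\leq n+n^{3/4}\sqrt{LD^2/\eps}=O(n+\sqrt nLD^2/\eps)$. The latter is~\eqref{eq:bk} for $\Delta$ of order $LD^2$. The next statement contains~\eqref{eq:sota} as the case $H=LI$, $\mu=L$.

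\begin{Corollary}\label{cor:spectrum}
Let the functions be convex and $H$-smooth, where $H$ has eigenvalues $\lambda_1\geq\dots\geq\lambda_d$. For every $\mu>0$, the expected number of oracle calls of Algorithm~\ref{alg:main} is
\[
O\Big(n\log\log n+n\sum_j\log^+(\lambda_j/\mu)+\sqrt{n\mu D^2/\eps}\Big).
\]
If $\lambda_j\leq Lj^{-\alpha}$ for all $j$, with $\alpha\geq0$, it is
\[
O\bigg(n\log\log n+(1+\alpha)\,n\Big(\frac{LD^2}{n\eps}\Big)^{\frac1{2+\alpha}}\bigg).
\]
In all cases it is $O\big(n\log\log n+n^{2/3}(\Tr(H)D^2/\eps)^{1/3}\big)$. The hidden constants are numerical.
\end{Corollary}

The algorithm does not depend on $H$, so these bounds hold for all admissible matrices at once.

\begin{Remark}\label{rem:cost}
Theorem~\ref{thm:main} counts oracle calls only. Between calls, SpecVR solves explicit convex problems and computes a mean and a quantile of a log-concave measure. Since $G$ depends on $w$ through at most $170T$ linear forms, these are integrals in dimension at most $170T$, whatever $n$ and $d$. Such integrals are usually approximated by random walks~\cite{bv,lv}; we do not analyze that cost. The proof gives $C=2.4\cdot10^7$. We have not optimized this constant, and we make no claim about practical performance.
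\end{Remark}

\section{Lower bound}

Fix $n$, $D$ and an infinite sequence $\lambda_1\geq\lambda_2\geq\dots\geq0$. Let $\mathcal P_d$ be the following class of problems in $\mR^d$: the set $X$ is the centered ball of diameter $D$, $\psi=0$, and the $f_i$ are convex and $H$-smooth for some $H$ whose $j$-th largest eigenvalue is at most $\lambda_j$ for every $j$. We consider arbitrary randomized algorithms whose queries and output lie in $X$. They may know the sequence $(\lambda_j)$, but they are not given $H$.

\begin{Theorem}\label{thm:lower}
For every integer $T\geq1$, there is a dimension $d$ with the following property. If an algorithm makes at most $nT$ oracle calls in expectation on each problem of $\mathcal P_d$, then on some problem of $\mathcal P_d$ its output satisfies
\[
\mE[F(\hat x)]-F^\star\geq2^{-16}\,\frac{\lambda_{16T}D^2}{nT^2}.
\]
\end{Theorem}

The hard problems have an unconstrained minimizer in $X$, so they also satisfy the assumptions of~\cite{bk}.

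\begin{Corollary}\label{cor:opt}
Let $T\geq1$ be an integer such that, for every $d$, some algorithm achieves expected error at most $\eps$ on $\mathcal P_d$ with at most $nT$ expected calls. Then on every $\mathcal P_d$, the expected number of calls of Algorithm~\ref{alg:main} is
\[
O\Big(n\log\log n+nT\log\Big(2+\frac{\lambda_1D^2}{n\eps}\Big)\Big).
\]
If there is $c\geq1$ such that $\lambda_j\leq c\lambda_{2j}$ for all $j$, it is $O(n\log\log n+nT\log(2c))$.
\end{Corollary}

The last condition holds for $\lambda_j=Lj^{-\alpha}$, with $c=2^\alpha$.

\section{Conclusion and perspectives}

For smooth convex finite sums, one can adapt to the whole spectrum of the curvature and not only to its largest value. After $O(T+\log\log n)$ passes over the data, the achievable error is $L_TD^2/(nT^2)$ instead of $LD^2/(nT^2)$. This is optimal for polynomially decaying spectra.

The main open question is whether an algorithm as cheap as AdaLVR, loopless and using gradients only, can achieve the same rate. A version that does not take $\eps$ as input would also be useful. For rapidly decaying spectra, a logarithmic factor separates our two bounds. Finally, our guarantee involves the Euclidean diameter. On boxes, it would be natural to learn a diagonal scaling together with the low-rank correction~\eqref{eq:update}.

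\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:LT}}]
Let $\delta=\nabla f_i(y)-\nabla f_i(x)$. For $u\in\mR^d$ and $t\in\mR$,
\[
0\leq B_i(y-tu,x)=B_i(y-tu,y)+B_i(y,x)-t\ps\delta u\leq\frac{t^2}2\|u\|_H^2+B_i(y,x)-t\ps\delta u .
\]
As this holds for all $t$, we get $\ps\delta u^2\leq2B_i(y,x)\|u\|_H^2$. This proves the first claim. It also shows that each curvature vector satisfies $vv^\top\preceq H$, and hence equals $H^{1/2}u$ for some $u$ with $\|u\|\leq1$.

The Gram matrix of $k$ curvature vectors is therefore $U^\top HU$, where the $k$ columns of $U$ have norm at most $1$. The Cauchy--Binet formula in an eigenbasis of $H$, followed by Hadamard's inequality, gives
\[
\det(U^\top HU)\leq\lambda_1\cdots\lambda_k\det(U^\top U)\leq\lambda_1\cdots\lambda_k .
\]
The two bounds on $L_T$ follow from $\lambda_1\cdots\lambda_k\leq\lambda_1^k$ and $\lambda_1\cdots\lambda_k\leq\mu^k2^{\sum_j\log^+(\lambda_j/\mu)}$.
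\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:metric}}]
Since $\det(M+uu^\top)=(1+\|u\|_{M^{-1}}^2)\det M$, each update multiplies the determinant by $4$. After $K$ updates, $M=\mu I+UU^\top$, where each of the $K$ columns of $U$ is a curvature vector multiplied by a scalar in $(0,1)$. Let $U_J$ denote the submatrix of columns indexed by $J$. Expanding in principal minors,
\[
4^K=\det\big(I_K+U^\top U/\mu\big)=\sum_{J\subset\{1,\dots,K\}}\frac{\det(U_J^\top U_J)}{\mu^{|J|}} .
\]
The term $J=\emptyset$ equals $1$, and the terms with $|J|>d$ vanish. If $\mu\geq L_T$, every other term is at most $\Gamma_{|J|}/\mu^{|J|}\leq2^T$. Hence $4^K\leq2^K2^T$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:epoch}}]
The points $y_k$ and $x'$ belong to $X$, and $m\leq F$ by convexity. One attempt (steps 1 to 4) costs at most $4n$ calls: $n$ at $x$, $n$ at $x'$, and $n$ for each of the two samples. It suffices to show that an attempt returns with probability at least $1/2$. After the change of variables $w\mapsto M^{1/2}w$, we may assume that $M=I$. Set
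\[
\bar z=\frac1n\sum_{k=1}^nz_k,\qquad\delta_{ik}=\nabla f_i(y_k)-\nabla f_i(x),\qquad\zeta_i=\nabla f_i(x')-\nabla f_i(x),
\]
\[
W=\frac1{\sigma^2}\sum_{i=1}^n\big(\|\delta_{i,k(i)}\|^2+\|\zeta_i\|^2\big),\qquad
\mathcal B=\sum_{i=1}^n\big(B_i(x,y_{k(i)})+B_i(y_{k(i)},x')\big).
\]

\emph{Step 1: a pathwise inequality.}
We have $y_k-x=\beta(z_k-y_k)$ and $(1+\beta)(y_k-x')=\beta(z_k-\bar z)$. By the definition of $B_i$, for all $i$ and $k$,
\begin{align*}
(1+\beta)f_i(y_k)-f_i(x)&=\beta\big(f_i(y_k)+\ps{\nabla f_i(y_k)}{z_k-y_k}\big)-B_i(x,y_k),\\
(1+\beta)\big(f_i(x')-f_i(y_k)\big)&=-\beta\ps{\nabla f_i(x')}{z_k-\bar z}-(1+\beta)B_i(y_k,x').
\end{align*}
Add these two identities, take $k=k(i)$, and sum over $i$. Together with $(1+\beta)\psi(x')\leq\psi(x)+\frac\beta n\sum_k\psi(z_k)$, this gives, for every $w\in Y$,
\begin{equation}\label{eq:path}
n\big((1+\beta)F(x')-F(x)-\beta m(w)\big)\leq\beta R(w)-\mathcal B,
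\end{equation}
where
\[
R(w)=\sum_k\big(\ps{\nabla f(x)}{z_k-w}+\psi(z_k)-\psi(w)\big)+\sum_i\ps{\delta_{i,k(i)}}{z_{k(i)}-w}-\sum_i\ps{\zeta_i}{z_{k(i)}-\bar z}.
\]
We split $R(w)=R_1+R_2+R_3+R_4$, with
\begin{align*}
R_1&=\sum_k\big(\ps{\nabla f(x)+c_k}{z_k-w}+\psi(z_k)-\psi(w)\big),\\
R_2&=\sum_i\ps{\clip(\delta_{i,k(i)})}{z_{k(i)}-w}-\sum_k\ps{c_k}{z_k-w},\\
R_3&=\sum_i\ps{\delta_{i,k(i)}-\clip(\delta_{i,k(i)})}{z_{k(i)}-w},\qquad\quad
R_4=-\sum_i\ps{\zeta_i}{z_{k(i)}-\bar z}.
\end{align*}

\emph{Step 2: the terms $R_1$ and $R_3$.}
The optimality of $z_k$ gives
\[
\ps{\nabla f(x)+c_{k-1}}{z_k-w}+\psi(z_k)-\psi(w)\leq\frac\sigma{2r}\big(\|z_{k-1}-w\|^2-\|z_k-w\|^2-\|z_k-z_{k-1}\|^2\big).
\]
With the convention $z_{n+1}=w$, summation by parts and Young's inequality give
\[
\sum_{k=1}^n\ps{c_k-c_{k-1}}{z_k-w}=\sum_{k=1}^n\ps{c_k}{z_k-z_{k+1}}\leq\sum_{k=1}^n\Big(\frac r{2\sigma}\|c_k\|^2+\frac\sigma{2r}\|z_k-z_{k+1}\|^2\Big).
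\]
Summing these inequalities and using $\|z_0-w\|\leq r$, we obtain
\begin{equation}\label{eq:R1}
R_1\leq\frac{\sigma r}2+\frac r{2\sigma}\sum_k\|c_k\|^2 .
\end{equation}
Moreover, $\|\delta-\clip(\delta)\|\leq\|\delta\|^2/\sigma$ for every $\delta$, and $\|z_k-w\|\leq2r$. Hence $R_3\leq2\sigma rW$.

\emph{Step 3: comparing the two samples.}
Define vectors of $\mR^{d+1}$ by
\[
\xi_{ik}=\frac1{\sqrt2\,\sigma}\Big(\clip(\delta_{ik}),\ \frac{\ps{\clip(\delta_{ik})}{z_k-z}}r\Big).
\]
They satisfy
\[
\frac{\|\clip(\delta_{ik})\|^2}{2\sigma^2}\leq\|\xi_{ik}\|^2\leq\frac{\|\clip(\delta_{ik})\|^2}{\sigma^2}\leq1,
\qquad
\ps{\clip(\delta_{ik})}{z_k-w}=\sqrt2\,\sigma\,\ps{\xi_{ik}}{(z-w,r)}.
\]
Let $S=\frac1n\sum_{i,k}\xi_{ik}$ and $V=\frac1n\sum_{i,k}\|\xi_{ik}\|^2$.

The vectors $(\xi_{ik})_i$ are determined by $i(1),\dots,i(k-1)$. For the sequence $(\xi_{i(k),k})_k$, the conditional means therefore sum to $S$, and the conditional second moments sum to $V$. Conditionally on step 1 of the algorithm, the sequence $(\xi_{i,k(i)})_i$ is independent, and its means and second moments sum to the same $S$ and $V$. We apply Lemma~\ref{lem:conc} to both sequences. With probability at least $1-6e^{-3}$,
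\begin{align*}
\sum_k\|\xi_{i(k),k}\|^2&\leq2V+3, & \Big\|\sum_k\xi_{i(k),k}-S\Big\|&\leq2V+3,\\
V&\leq2\sum_i\|\xi_{i,k(i)}\|^2+6, & \Big\|\sum_i\xi_{i,k(i)}-S\Big\|&\leq2V+3 .
\end{align*}
On this event $V\leq2W+6$, so $2V+3\leq4W+15$. By~\eqref{eq:R1} and $\|(z-w,r)\|\leq\sqrt2\,r$, we get for all $w\in Y$ simultaneously
\[
R_1\leq\sigma r\big(\tfrac12+4W+15\big),\qquad R_2\leq2\sigma r\,(8W+30).
\]

\emph{Step 4: the term $R_4$.}
Conditionally on step 1 of the algorithm, the summands of $R_4$ are independent and centered. Their variances are at most $r^2\|\zeta_i\|^2$, because $\frac1n\sum_k\|z_k-\bar z\|^2\leq\frac1n\sum_k\|z_k-z\|^2\leq r^2$. By Chebyshev's inequality, with probability at least $8/9$,
\[
R_4\leq3r\Big(\sum_i\|\zeta_i\|^2\Big)^{1/2}\leq3\sigma r\sqrt W\leq\tfrac32\sigma r(1+W).
\]

\emph{Step 5: conclusion.}
Since $6e^{-3}+1/9<1/2$, with probability at least $1/2$ we have
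\[
R(w)\leq\sigma r\,(77+24W)\qquad\text{for all }w\in Y.
\]
Suppose that this holds and that the attempt finds no violation. Then $\|\delta_{i,k(i)}\|^2\leq6B_i(x,y_{k(i)})$ and $\|\delta_{i,k(i)}-\zeta_i\|^2\leq6B_i(y_{k(i)},x')$ for all $i$. (When a divergence vanishes, this is the first claim of Lemma~\ref{lem:LT}.) From $\|\delta\|^2+\|\zeta\|^2\leq3\|\delta\|^2+2\|\delta-\zeta\|^2$ we get $\sigma^2W\leq18\mathcal B$. As $\sigma=432\beta r$,
\[
\beta R(w)-\mathcal B\leq77\beta\sigma r+\Big(\frac{432\beta r}\sigma-1\Big)\mathcal B=\kappa\beta^2r^2 .
\]
By~\eqref{eq:path}, inequality~\eqref{eq:cert} holds and the attempt returns.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cut}}]
(i) The sets $E$ and $X$ are disjoint, convex and compact. There is thus an affine function $h$ with $h\leq0$ on $X$ and $h\geq1$ on $E$. Take $\ell=\ell_0+(F(x)-\ell_0)h$.

(ii) The convex sets
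\[
\{(w,t):w\in X,\ t\geq m(w)\}\qquad\text{and}\qquad\{(w,t):\|w-z\|_M<r,\ t<\min_Ym\}
\]
are disjoint, so a hyperplane separates them. It is not vertical, because $X$ meets the open ball $\{\|w-z\|_M<r\}$. It is therefore the graph of an affine function $\ell$. This function is at most $m$ on $X$, and at least $\min_Ym$ on the open ball, which contains $E$.
\end{proof}

The next two propositions concern a fixed stage of Algorithm~\ref{alg:main}. A round that updates $M$ leaves $G$ and $Z$ unchanged. The other rounds, which reach step 4, are called \emph{cutting rounds}.

\begin{Proposition}\label{prop:lower}
Suppose that the test of step 1 fails after $N$ cutting rounds and $K$ updates of $M$. Then
\[
Z\geq\frac{\ln(3n)}{T\,2^T}\,e^{-3T/2}\,2^{-K}\,(0.997)^N .
\]
\end{Proposition}

\begin{proof}
Since the test fails, there is $w^\circ\in X$ with $F(x)-\ell(w^\circ)>\eps$ for all $(\ell,s)\in\mathcal C$. Consider the symmetric set
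\[
A=\big\{u\in\mR^d:\ |\ps{\nabla\ell}u|\leq s\ \text{ for all }(\ell,s)\in\mathcal C\big\}.
\]
Write $\theta=n^{2^{-T}}\geq1$. On $w^\circ+A$ we have $G\geq\eps/\nu=16\theta/T$. Bernoulli's inequality gives $(3+16\theta/T)^T\geq3\theta$, and $\ln(3\theta)\geq2^{-T}\ln(3n)$. Therefore
\[
Z\geq\omega(16\theta/T)\,\gamma(w^\circ+A)\geq e^{-T}\,\frac{\ln(3n)}{T\,2^T}\,\gamma(w^\circ+A).
\]
Let $\gamma_0=\mathcal N(0,\frac{D^2}TI)$ and $a=w^\circ-x_0$, so that $\|a\|\leq D$. By the symmetry of $A$,
\[
\gamma(w^\circ+A)=\gamma_0(a+A)=e^{-T\|a\|^2/(2D^2)}\int_A\cosh\Big(\frac{T\ps au}{D^2}\Big)\,d\gamma_0(u)\geq e^{-T/2}\gamma_0(A).
\]
Let $\gamma_1=\mathcal N(0,\frac{D^2\mu}TM^{-1})=\mathcal N(0,\frac{r^2}{36}M^{-1})$, where $M$ is the current metric. We have $M\succeq\mu I$, and $\det(M/\mu)=4^K$ by Lemma~\ref{lem:metric}. The density of $\gamma_1$ is thus at most $2^K$ times that of $\gamma_0$, and $\gamma_0(A)\geq2^{-K}\gamma_1(A)$.

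Finally, let $(\ell,s)$ be one of the $N$ added pairs. Under $\gamma_1$, the variable $\ps{\nabla\ell}u$ is a centered Gaussian with standard deviation $\frac r6\|\nabla\ell\|_{M^{-1}}$. This is at most $s/3$, because $M$ has only increased since $s$ was computed. The corresponding constraint of $A$ thus holds with probability at least $0.997$. The pair $(\ell_0,0)$ imposes no constraint. Lemma~\ref{lem:sidak} gives $\gamma_1(A)\geq(0.997)^N$.
\end{proof}

\begin{Proposition}\label{prop:decrease}
Each cutting round multiplies $Z$ by at most $35/36$.
\end{Proposition}

\begin{proof}
Let $x^+,G^+,Z^+$ denote the quantities after the round, and let $(\ell,s)$ be the added pair. Set
\[
p=\frac{F(x)-F(x^+)}\nu\geq0,\qquad g(w)=\frac{F(x^+)-\ell(w)+s}\nu .
\]
Then $g$ is affine and $G^+=\min\{G-p,\,g\}\leq G$. We claim that
\begin{equation}\label{eq:gz}
g(z)\leq\beta+p/\beta .
\end{equation}
Note that $\ell(z)-s=\min_E\ell$. If $\ell$ comes from Lemma~\ref{lem:cut}(i), then $g(z)\leq0$. Otherwise, using $F(x^+)\leq F(x')$, inequality~\eqref{eq:cert} and $\kappa r^2/n=\nu$,
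\[
\nu g(z)\leq F(x')-\min_Ym\leq\frac{F(x)-F(x')}\beta+\beta\nu\leq\frac{p\nu}\beta+\beta\nu .
\]
This proves~\eqref{eq:gz}. We now exhibit a set of $\pi$-measure at least $1/6$ on which $\omega(G^+)\leq\frac56\omega(G)$. We use the properties of $\omega$ stated in Lemma~\ref{lem:omega}.

If $p\geq\beta^2$, the set $\{G\leq q\}$ works, because $\omega(G^+)\leq\omega(G-\beta^2)\leq\frac56\omega(G)$ there.

If $p<\beta^2$, then $g(z)\leq2\beta$. The function $G$ is concave and $\omega$ is nondecreasing and log-concave, so $\pi$ has a log-concave density. By Lemma~\ref{lem:grunbaum}, $\pi(g\leq g(z))\geq1/e>1/3$. Hence the set $\{g\leq2\beta\}\cap\{G\geq q\}$ has measure at least $1/6$. On this set, $\omega(G^+)\leq\omega(2\beta)\leq\frac56\omega(q)\leq\frac56\omega(G)$.

In both cases $\omega(G^+)\leq\omega(G)$ everywhere, so $Z^+\leq(1-\frac16\cdot\frac16)Z$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
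By convexity, $\ell_0\leq F^\star$. By Lemmas~\ref{lem:epoch} and~\ref{lem:cut}, every $\ell$ in $\mathcal C$ satisfies $\ell\leq F$ on $X$. The test of step 1 therefore guarantees $F(\hat x)-F^\star\leq\eps$.

We show that the algorithm returns during any stage with $T\geq4400\,T_\eps$. As $576\kappa\leq4400^2$, such a stage has
\[
\mu=\frac{n^{1-2^{-T}}\eps T^2}{576\,\kappa D^2}\geq\frac{n^{1-2^{-T_\eps}}\eps T_\eps^2}{D^2}\geq L_{T_\eps}\geq L_T .
\]
By Lemma~\ref{lem:metric}, the number of updates of $M$ satisfies $K\leq T$.

We next bound the initial value $Z_0$ of $Z$. For each $i$, by convexity and the definition of $\Gamma_1$,
\[
B_i(x_1,x_0)\leq\ps{\nabla f_i(x_1)-\nabla f_i(x_0)}{x_1-x_0}\leq D\sqrt{2\Gamma_1B_i(x_1,x_0)},
\]
so $B_i(x_1,x_0)\leq2\Gamma_1D^2$. Moreover, $\Gamma_1\leq2^TL_T\leq2^T\mu$. At the start of the stage, $G$ is the constant
\[
\frac{F(x_1)-\ell_0}\nu=\frac1{n\nu}\sum_iB_i(x_1,x_0)\leq\frac{2^{T+1}\mu D^2}\nu=\frac{2^{T+1}nT}{36\kappa}\leq nT2^T .
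\]
Hence $Z_0\leq\ln(3+nT2^T)\leq\ln(3n)+\ln(T2^T)\leq2T\ln(3n)$.

Suppose that the test fails after $N$ cutting rounds and $K$ updates. Propositions~\ref{prop:lower} and~\ref{prop:decrease} give
\[
\frac{\ln(3n)}{T\,2^T}\,e^{-3T/2}\,2^{-T}(0.997)^N\leq2T\ln(3n)\Big(\frac{35}{36}\Big)^N .
\]
We have $\ln(0.997\cdot36/35)\geq1/40$, and $2T^22^T\leq e^{2T}$ for all integers $T\geq1$. It follows that $N/40\leq(2+\frac32+\ln2)T<4.2\,T$, so $N+K<169T$. The last round of the stage would start with $N+K=170T-1\geq169T$. The test therefore succeeds in that round at the latest.

The last stage that is run thus has $T<8800\,T_\eps$, and the values of $T$ over all stages sum to less than $17600\,T_\eps$. The initialization, including the computation of $F(x_1)$, costs $2n$ calls. By Lemma~\ref{lem:epoch}, each round costs at most $8n$ calls in conditional expectation. The expected total is at most
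\[
2n+8n\cdot170\cdot17600\,T_\eps\leq2.4\cdot10^7\,nT_\eps .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:spectrum}}]
Let $T$ be the smallest integer that is at least as large as each of
\[
\log\log(4n),\qquad\sum_j\log^+(\lambda_j/\mu),\qquad\sqrt{2\mu D^2/(n\eps)} .
\]
Then $n^{2^{-T}}\leq2$, and $L_T\leq\mu$ by Lemma~\ref{lem:LT}. Hence $T_\eps\leq T$, which proves the first bound.

If $\lambda_j\leq Lj^{-\alpha}$, let $k=(LD^2/(n\eps))^{1/(2+\alpha)}$, which need not be an integer, and let $\mu=Lk^{-\alpha}$. Then $\sqrt{n\mu D^2/\eps}=nk$, and
\[
\sum_j\log^+(\lambda_j/\mu)\leq\alpha\sum_{1\leq j\leq k}\log(k/j)\leq\alpha\int_0^k\log(k/t)\,dt=\frac{\alpha k}{\ln2}.
\]
This proves the second bound. The third is the case $\alpha=1$, since $\lambda_j\leq\Tr(H)/j$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\emph{Step 1: a random problem.}
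Let $k=16T$, $Q=4nT$, $b=D/(2\sqrt k)$ and $\tau=b/(4k)$. Let $d=kd'$, where $d'$ is chosen below, and split the coordinates into $k$ blocks of size $d'$. For $1\leq j\leq k$, draw a vector $e_j$ uniformly on the unit sphere of block $j$, and an index $\iota(j)$ uniformly in $\{1,\dots,n\}$. All draws are independent. Set $\chi_0(x)=b$, $\chi_j(x)=\ps{e_j}x$, and
\[
\varphi_j(x)=\frac{\lambda_k}8\max\{\chi_{j-1}(x)-\chi_j(x)-\tau,\,0\}^2,\qquad f_i=\sum_{j:\,\iota(j)=i}\varphi_j .
\]
Each $f_i$ is convex and differentiable. With $e_0=0$,
\[
B_i(y,x)\leq\frac{\lambda_k}8\sum_{j=1}^k\ps{e_{j-1}-e_j}{y-x}^2\leq\frac12\|y-x\|_H^2,\qquad H=\lambda_k\sum_{j=1}^ke_je_j^\top .
\]
The problem thus belongs to $\mathcal P_d$. All the $\varphi_j$ vanish at $b\sum_je_j\in X$, so $F^\star=0$.

If $\chi_k(x)\leq\tau/2$, then $\sum_j(\chi_{j-1}(x)-\chi_j(x)-\tau)\geq b-\tau/2-k\tau\geq b/2$. By the Cauchy--Schwarz inequality,
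\begin{equation}\label{eq:gap}
\chi_k(x)\leq\frac\tau2\quad\Longrightarrow\quad F(x)\geq\frac{\lambda_k}{8n}\cdot\frac{b^2}{4k}=\frac{\lambda_kD^2}{128\,nk^2}.
\end{equation}

\emph{Step 2: a simulated oracle.}
The simulated oracle keeps a counter $p$, initially $0$. On a query $(i,x)$, it first increases $p$ by one if $p<k$ and $\iota(p+1)=i$. It then returns the value and the gradient at $x$ of $\sum_{j\leq p,\ \iota(j)=i}\varphi_j$. We run the algorithm with this oracle, and interrupt it if it requests more than $Q$ calls.

Call a query point or the output \emph{good} if $|\chi_j(x)|\leq\tau/2$ for all $j>p$, where $p$ is the value of the counter when the point is produced. At a good point, $\varphi_j$ and its gradient vanish for all $j\geq p+2$. The term $\varphi_{p+1}$ is included in the answer exactly when it is part of $f_i$. The simulated answer to a good query is therefore the true one.

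\emph{Step 3: all points are good with probability at least $7/8$.}
Until the counter reaches $j$, the simulated run does not depend on $e_j$. For a fixed $x\in X$ we have $\mE\ps{e_j}x^2\leq D^2/(4d')$, so $\mP(|\chi_j(x)|>\tau/2)\leq D^2/(d'\tau^2)$. We take a union bound over the $k$ indices and the at most $Q+1$ points. Some point fails to be good with probability at most $k(Q+1)D^2/(d'\tau^2)$. We choose $d'$ so that this is at most $1/8$.

\emph{Step 4: the counter stays below $k$ with probability at least $7/8$.}
Fix the vectors $e_j$ and the internal randomness of the algorithm. If the counter reaches $k$, the set of the $k$ times at which it increases determines the map $\iota$. Indeed, the run can be replayed from this set: at the $j$-th such time, $\iota(j)$ is the queried index, and each answer involves only values of $\iota$ that are already determined. So at most $\binom Qk$ of the $n^k$ maps let the counter reach $k$. This has probability at most $(eQ/(kn))^k=(e/4)^k\leq1/8$.

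\emph{Step 5: conclusion.}
By Markov's inequality, the true run makes more than $Q$ calls with probability at most $1/4$. With probability at least $1/2$, the two runs therefore coincide and produce a good output while $p<k$. By~\eqref{eq:gap}, the error averaged over the random problem and the algorithm is at least
\[
\frac{\lambda_kD^2}{256\,nk^2}=2^{-16}\,\frac{\lambda_{16T}D^2}{nT^2}.
\]
On some realization of the problem, the expected error is at least this average.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:opt}}]
Let $k=16T$ and $\mu=2^{16}n\eps T^2/D^2$. Theorem~\ref{thm:lower} implies $\lambda_k\leq\mu$. We apply Corollary~\ref{cor:spectrum} with this value of $\mu$. We have $\sqrt{n\mu D^2/\eps}=256\,nT$. The sum $\sum_j\log^+(\lambda_j/\mu)$ has fewer than $k$ nonzero terms, each at most $\log^+(\lambda_1D^2/(n\eps))$. This gives the first claim.

If $\lambda_j\leq c\lambda_{2j}$ for all $j$, then $\lambda_j\leq c^{\lceil\log(k/j)\rceil}\lambda_k$ for $j\leq k$. The sum is then at most $\log c\,\sum_{j\leq k}\lceil\log(k/j)\rceil\leq3k\log c$.
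\end{proof}

\section{Helper Lemmas}

\begin{Lemma}[{Gr\"unbaum's inequality, \cite[Lemma 5.12]{lv}}]\label{lem:grunbaum}
Let $\pi$ be a probability measure on $\mR^d$ with a log-concave density. Every closed half-space that contains the mean of $\pi$ has measure at least $1/e$.
\end{Lemma}

\begin{Lemma}[\v Sid\'ak's inequality, \cite{sidak}]\label{lem:sidak}
If $(g_1,\dots,g_N)$ is a centered Gaussian vector and $s_1,\dots,s_N\geq0$, then
\[
\mP\big(|g_j|\leq s_j\text{ for all }j\big)\geq\prod_{j=1}^N\mP(|g_j|\leq s_j).
\]
\end{Lemma}

The following bounds are standard. The use of $\cosh$ for the last one is due to Pinelis~\cite{pinelis}.

\begin{Lemma}\label{lem:conc}
Let $\xi_1,\dots,\xi_n$ be an adapted sequence of random vectors in a Euclidean space, with $\|\xi_j\|\leq1$. Let $\mE_{j-1}$ denote the conditional expectation given the past, and set
\[
Q=\sum_j\|\xi_j\|^2,\qquad V=\sum_j\mE_{j-1}\|\xi_j\|^2,\qquad U=\sum_j(\xi_j-\mE_{j-1}\xi_j).
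\]
Then
\[
\mP(Q>2V+3)\leq e^{-3},\qquad\mP(V>2Q+6)\leq e^{-3},\qquad\mP(\|U\|>2V+3)\leq2e^{-3}.
\]
\end{Lemma}

\begin{proof}
For $t\in[0,1]$ we have $e^t\leq1+2t$ and $e^{-t}\leq1-t/2$. By successive conditioning, $\mE e^{Q-2V}\leq1$ and $\mE e^{V/2-Q}\leq1$. Markov's inequality gives the first two bounds.

Let $\phi(u)=\cosh\|u\|$. The eigenvalues of its Hessian are $\cosh\|u\|$ and $\sinh\|u\|/\|u\|$, so $\nabla^2\phi(u)\preceq\phi(u)I$. If $\|h\|\leq2$ and $t\in[0,1]$, then $\phi(u+th)\leq e^{2t}\phi(u)$. Since $\int_0^1(1-t)e^{2t}\,dt\leq2$, Taylor's formula gives
\[
\phi(u+h)\leq\phi(u)+\ps{\nabla\phi(u)}h+2\|h\|^2\phi(u).
\]
We apply this with $h=\xi_j-\mE_{j-1}\xi_j$, which is conditionally centered and satisfies $\mE_{j-1}\|h\|^2\leq\mE_{j-1}\|\xi_j\|^2$. Successive conditioning gives $\mE[\phi(U)e^{-2V}]\leq1$. As $\phi(U)\geq e^{\|U\|}/2$, Markov's inequality gives the last bound.
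\end{proof}

\begin{Lemma}\label{lem:omega}
The function $\omega$ is nondecreasing and log-concave. If $q>0$ and $\beta=\min\{q/4,\sqrt q\}$, then
\[
\omega(u-\beta^2)\leq\tfrac56\,\omega(u)\quad\text{for all }u\leq q,\qquad\text{and}\qquad\omega(2\beta)\leq\tfrac56\,\omega(q).
\]
\end{Lemma}

\begin{proof}
On $(0,\infty)$, the function $\ln\omega(u)=-16/u+\ln\ln(3+u)$ is increasing and concave. This proves the first sentence.

Suppose that $q\leq16$, so that $\beta=q/4$. The first inequality is trivial if $u\leq\beta^2$. If $\beta^2<u\leq q$, then
\[
\frac{16}{u-\beta^2}-\frac{16}u\geq\frac{16\beta^2}{u^2}\geq1 .
\]
Likewise, $\frac{16}{2\beta}-\frac{16}q=\frac{16}q\geq1$. Both inequalities thus hold with the factor $1/e$.

Suppose that $q>16$, so that $\beta=\sqrt q>4$. Then $\omega(u-\beta^2)=0$ for $u\leq q$. Since $2\beta\leq q$, the second inequality follows from $6\ln(3+2\beta)\leq5\ln(3+\beta^2)$. The latter holds at $\beta=4$ because $11^6\leq19^5$. It extends to $\beta\geq4$ because the derivatives satisfy $\frac{12}{3+2\beta}\leq\frac{10\beta}{3+\beta^2}$.
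\end{proof}

\end{document}
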